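# A SHORT PROOF THAT A COMPACT CONVEX CLASS WITH BOUNDED ENTROPY HAS A UNIQUE KULLBACK-LEIBLER CENTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgenthaler and Hurvich (1991) state that a compact, convex class of distributional shapes with bounded densities, full support and bounded entropy has exactly one member that minimizes the worst-case Kullback-Leibler divergence. We give a short proof that does not solve the dual problem. Existence follows from an induction on finite sets of shapes, and uniqueness from a geometric mean. Bounded densities and full support are not needed, and a few more lines replace compactness by closedness in $L^1$. An example shows that the worst case need not be attained.

*Key words and phrases:* Kullback-Leibler divergence, minimax shapes, intersection of convex sets, robustness.

## 1. Introduction

Morgenthaler and Hurvich (1991), building on Huber (1964), proposed to base robust inference on one shape that represents a whole class $\mathcal F$. When disparity is measured by the Kullback-Leibler divergence $I$, this shape solves

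$$\min_{G\in\mathcal F}\ \sup_{F\in\mathcal F} I(F;G). \tag{1.1}$$

Their main result (Proposition 3.3) concerns a compact, convex class of absolutely continuous distributions with support $\mathbb R$ and bounded densities, on which the entropy is bounded. It asserts that (1.1) has exactly one solution. They write a maximum for the inner supremum; the example in Section 4 shows why it must be read as a supremum.

Their argument subtracts from the entropy a linear functional that agrees with it at the extremal points, and maximizes the difference. The existence of this functional is assumed, and the same example shows that the resulting description of the solution can fail.

The assertion itself is true. It follows from Kemperman's theorem (1974) on the center of an arbitrary family of finite capacity. Haussler (1997) gives a related minimax theorem, and Nakiboğlu (2019) gives the history and extensions. The simplest complete proof known to us is the one in Polyanskiy and Wu (2016, Chapter 4). It works with the dual problem, in four steps:

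i) maximize the mutual information over growing finite-dimensional sets of priors;

ii) perturb each maximizer to obtain a saddle point;

iii) show with Pinsker's inequality that the corresponding mixtures form a Cauchy sequence;

iv) pass to the limit, using lower semi-continuity of $I$ in one argument for existence and in the other for uniqueness.

Our proof for compact classes stays with (1.1). It uses no optimal prior, saddle point, derivative, Cauchy sequence or Pinsker's inequality, and it quotes no minimax theorem. It rests on two observations. First, if every mixture is close to *some* of its components, then some mixture is close to *all* of them. This shows at once that the minimax value is finite, that it is attained, and that no shape outside $\mathcal F$ does better. Second, the normalized geometric mean of two different solutions would do better.

The ingredients are classical. The first observation is an instance of the intersection principle of Knaster, Kuratowski and Mazurkiewicz (1929) and Fan (1961). For convex sets this principle is elementary (Klee (1951)), and our induction adapts the kind of argument used by Granas and Lassonde (1991, 1995), with the divergence in place of a distance. Identity (3.2) is the compensation identity (see Topsøe (1979)). Normalized geometric means are used by Csiszár and Matúš (2003) for reverse information projections. In finite dimensions, Edelsbrunner *et al.* (2018) relate the location of the center to the convexity of divergence balls. Our contribution is the combination of these ideas into a proof for (1.1), which we have not seen elsewhere.

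Section 2 illustrates the first observation. Section 3 contains the whole proof. Section 4, on which that proof does not depend, removes compactness.

## 2. An example

Let $F_1,\dots,F_n$ be concentrated on disjoint sets and let $G=\sum p_jF_j$. Then $I(F_j;G)=-\log p_j$. Some weight is at least $1/n$, so every mixture is within $\log n$ of some $F_j$. The mixture with equal weights is within $\log n$ of all of them.

Note also that multiplying $p_k$ by $1-t$ raises $I(F_k;G)$ by only $-\log(1-t)$. A shape that is represented well can therefore give up a little weight to the others. This remains true when the supports overlap, and it is the basis of the induction below.

## 3. Minimax shapes

### 3.1 *Divergence and entropy*

A shape is an absolutely continuous distribution on $\mathbb R$. We denote it by a capital letter and identify it with its density in $L^1(\mathbb R)$, denoted by the corresponding small letter. All classes of shapes are nonempty. Let

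$$En(F)=-\int f\log f\,dx,\qquad I(F;G)=\int f\log\frac fg\,dx=\int\Big(f\log\frac fg-f+g\Big)dx,$$

where $0\log(0/b)=0$, and $a\log(a/0)=\infty$ for $a>0$.

The last integrand is a convex, continuous, $[0,\infty]$-valued function of $g$. Hence $I(F;\cdot)$ is nonnegative and convex. By Fatou's lemma, applied along almost everywhere convergent subsequences, it is also lower semi-continuous in $L^1$. Since $(1-t)g+th\ge(1-t)g$, we have

$$I(F;(1-t)G+tH)\le I(F;G)-\log(1-t),\qquad 0\le t<1. \tag{3.1}$$

Let $\mathcal F$ be a convex class on which $En$ is bounded, and put $\Delta=\sup_{\mathcal F}En-\inf_{\mathcal F}En$. For any shape $Q$, the quantity $I(F;Q)+En(F)=-\int f\log q\,dx$ lies in $(-\infty,\infty]$ and is linear in $F\in\mathcal F$. Every finite mixture $G=\sum p_jF_j$ of members of $\mathcal F$ therefore satisfies

$$\sum p_jI(F_j;Q)=I(G;Q)+En(G)-\sum p_jEn(F_j), \tag{3.2}$$

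where terms with $p_j=0$ are omitted.

For $E\subset\mathcal F$, define

$$r(E;Q)=\sup_{F\in E}I(F;Q),\qquad R(E)=\inf_Q r(E;Q).$$

The infimum is taken over *all* shapes, whether or not they belong to $\mathcal F$. Clearly $R(E)$ is nondecreasing in $E$. We write $\mathrm{co}(E)$ for the convex hull and $x\wedge y$ for $\min(x,y)$.

### 3.2 *Finitely many shapes*

PROPOSITION 3.1. *Let $\mathcal F$ be a convex class of shapes on which $En$ is bounded, and let $E=\{F_1,\dots,F_n\}\subset\mathcal F$. Then some $G\in\mathrm{co}(E)$ satisfies $r(E;G)\le R(E)\wedge\Delta$.*

PROOF. We use induction on $n$. For $n=1$, take $G=F_1$. Let $n>1$ and $c=R(E)\wedge\Delta$. The lower semi-continuous function $r(E;\cdot)$ attains its minimum $m$ over the compact set $\mathrm{co}(E)$, say at $G=\sum p_jF_j$. Equal weights show that $m\le\log n<\infty$. Suppose that $m>c$.

The average $\sum p_jI(F_j;Q)$ is at most $r(E;Q)$ for every $Q$. By (3.2) it is smallest at $Q=G$, where it is at most $\Delta$. Thus $\sum p_jI(F_j;G)\le c$, and so $I(F_k;G)\le c$ for some $k$.

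By the induction hypothesis, some mixture $H$ of the other $n-1$ shapes has $I(F_j;H)\le c$ for all $j\ne k$. Put $G_t=(1-t)G+tH$. For small $t>0$, convexity and (3.1) give

$$
\begin{aligned}
I(F_j;G_t)&\le(1-t)m+tc<m\qquad(j\ne k),\\
I(F_k;G_t)&\le c-\log(1-t)<m.
\end{aligned}
$$

This contradicts the minimality of $m$. □

### 3.3 *Compact classes*

We can now prove the result of Morgenthaler and Hurvich.

PROPOSITION 3.2. *Let $\mathcal F$ be a convex class of shapes that is compact in $L^1$ and on which $En$ is bounded. Then exactly one shape $G^*$ minimizes $r(\mathcal F;\cdot)$. It belongs to $\mathcal F$ and satisfies $r(\mathcal F;G^*)\le\Delta$. In particular, $G^*$ is the unique solution of* (1.1).

PROOF. The sets $\{G\in\mathcal F: I(F;G)\le R(\mathcal F)\wedge\Delta\}$, $F\in\mathcal F$, are closed. By Proposition 3.1, any finitely many of them meet. By compactness they have a common point $G^*$, and so $r(\mathcal F;G^*)=R(\mathcal F)\le\Delta$.

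Let $G_1$ and $G_2$ be minimizers, and put $Z=\int\sqrt{g_1g_2}\,dx$. For $F\in\mathcal F$, both divergences $I(F;G_i)$ are finite. Hence $g_1g_2>0$ almost everywhere on $\{f>0\}$, and $Z>0$. The shape $Q$ with density $\sqrt{g_1g_2}/Z$ satisfies

$$I(F;Q)=\tfrac12I(F;G_1)+\tfrac12I(F;G_2)+\log Z. \tag{3.3}$$

Taking the supremum over $F$ gives $R(\mathcal F)\le R(\mathcal F)+\log Z$, so $Z\ge1$. Then $\int(\sqrt{g_1}-\sqrt{g_2})^2dx=2-2Z\le0$, and $G_1=G_2$. □

Morgenthaler and Hurvich regard $\mathcal F$ as a subset of $L^\infty\cap L^1$, without naming a topology. Compactness in the norm of that space implies compactness in $L^1$. Other readings cause no difficulty, because the proof needs only that $I(F;\cdot)$ be lower semi-continuous. This holds even for convergence in distribution (van Erven and Harremoës (2014), Theorem 19), and hence for every finer topology. The next section covers these readings without that citation.

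## 4. Closed classes

Identity (3.3) also shows that two nearly optimal shapes are near each other. Completeness can therefore take the place of compactness.

PROPOSITION 4.1. *Let $\mathcal F$ be a convex class of shapes that is closed in $L^1$ and on which $En$ is bounded. Then the conclusions of Proposition* 3.2 *hold.*

PROOF. Let $E$ range over the finite subclasses of $\mathcal F$, and put

$$c=\sup_E R(E),\qquad B(E)=\{G\in\mathcal F: r(E;G)\le c\}.$$

By Proposition 3.1, $c\le R(\mathcal F)\wedge\Delta$ and the closed sets $B(E)$ are nonempty. Any two of them meet, because $B(E)\cap B(E')=B(E\cup E')$.

If $G_1,G_2\in B(E)$, then (3.3) holds for $F\in E$ and gives $R(E)\le c+\log Z$. By the Cauchy-Schwarz inequality,

$$\|g_1-g_2\|_1^2\le\int(\sqrt{g_1}-\sqrt{g_2})^2dx\int(\sqrt{g_1}+\sqrt{g_2})^2dx=4(1-Z^2)\le8\,(c-R(E)).$$

Choose $E_n$ with $R(E_n)\to c$, and choose $G_n\in B(E_n)$. The diameters $d_n$ of the sets $B(E_n)$ tend to zero. Since the sets meet pairwise, $\|g_n-g_l\|_1\le d_n+d_l$, and $G_n$ lies within $d_n$ of every $B(E)$. Thus $G_n$ converges to a shape $G^*$ that belongs to every $B(E)$. It follows that $r(\mathcal F;G^*)\le c\le R(\mathcal F)\wedge\Delta$. Uniqueness is proved as before. □

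Suppose $\mathcal F$ is compact in a topology that makes $F\mapsto\int u\,dF$ continuous for every continuous $u$ with compact support. These functionals separate shapes and are continuous on $L^1$, so $\mathcal F$ is closed in $L^1$. Proposition 4.1 therefore covers compactness in the norm and weak topologies of $L^1$ and $L^\infty$, in the weak-star topology of $L^\infty$, and for convergence in distribution.

*Example.* The following class satisfies all the original hypotheses, yet no member is least favorable for its center. The tail is of the hyperbolic kind that Harremoës and Topsøe (2001) associate with discontinuity of the entropy.

For $k\ge3$, let $b_k=1/(k\log^3k)$ and $a_k=1/\log(1/b_k)$. Then $\sum b_k<1$, $0<a_k<1$ and $a_k\log k\to1$. Let $g$ equal $b_k$ on $[k,k+1)$ and $(1-\sum b_k)e^{x-3}$ for $x<3$. Its entropy is finite. With $U_k$ uniform on $[k,k+1)$, put

$$F_k=(1-a_k)G+a_kU_k,$$

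and let $\mathcal F$ consist of all countable mixtures of $G,F_3,F_4,\dots$. Since $f_k\to g$ in the norm of $L^\infty\cap L^1$, this convex class is compact in that norm. Its densities take values in $(0,1]$, and

$$0\le En(F)\le-\int f\log g\,dx\le En(G)+1,\qquad F\in\mathcal F.$$

Strict convexity of $x\log x$ gives $I(F_k;G)<a_kI(U_k;G)=1$. Hence $I(F;G)<1$ for every $F\in\mathcal F$.

On the other hand, any shape $Q$ gives mass at most $1/k$ to $[k,k+1)$ for infinitely many $k$. The mass $w_k$ of this interval under $F_k$ lies between $a_k$ and $a_k+b_k$. For these $k$, Jensen's inequality on the interval and on its complement yields

$$I(F_k;Q)\ge w_k\log(kw_k)+(1-w_k)\log(1-w_k)=1+o(1).$$

So $R(\mathcal F)=1$ and $G^*=G$, and the supremum in (1.1) is not attained when $G=G^*$.

Moreover, $G^*$ is an extremal point, since it is the only member of $\mathcal F$ that maximizes the mass of $(-\infty,3)$. By the Krein-Milman theorem there are other extremal points. Thus $G^*$ cannot be the unique maximizer of a functional that vanishes at all extremal points, which is how the original proof describes it.

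## 5. Concluding remarks

The uniqueness argument is short because the existence argument compares $G^*$ with all shapes. The geometric mean of two members of $\mathcal F$ need not lie in $\mathcal F$, but it is still a legitimate competitor.

Although we never solved the dual problem, its value can be read off from the proof. Let $C$ be the capacity of $\mathcal F$, that is, the supremum of $\sum p_jI(F_j;G)$ over all finite mixtures $G=\sum p_jF_j$ of members of $\mathcal F$. Identity (3.2) gives $C\le R(\mathcal F)$. The constant $\Delta$ served only as a bound on these averages, so it can be replaced by $C$ throughout, which gives $R(\mathcal F)\le C$. For convex, $L^1$-closed classes with bounded entropy, we thus recover Kemperman's equality of radius and capacity.
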